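# Norm Convergence Rates for Augmented NETT Regularization of Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augmented network Tikhonov (aNETT) regularization is known to converge at the rate $\mathcal O(\delta)$ in the absolute Bregman distance if the forward operator has finite rank and the regularizer is Lipschitz continuous, differentiable and totally nonlinear. We remove all four assumptions for piecewise affine networks, such as ReLU networks, with a convex piecewise quadratic penalty, such as a finite weighted $\ell^1$-norm. For every bounded linear forward operator, the norm error of every critical point of the aNETT functional is bounded above and below by an error of linear Tikhonov regularization. For operators with closed range this gives $\mathcal O(\delta)$ in norm and $\mathcal O(\delta^2)$ in the Bregman distance. For general operators we obtain the classical Hölder rates up to $\mathcal O(\delta^{2/3})$, a necessary and sufficient condition for the Hölder rates with exponent below $1/2$, and rates for the discrepancy principle. For general networks we improve the known rate to $o(\delta)$ under its original assumptions and show that this is best possible.

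## 1 Introduction

Tomography and many other indirect measurement techniques lead to the task of recovering a signal $x$ from data

$$y^\delta=\mathbf Kx+\eta,\qquad \|\eta\|\le\delta, \tag{1.1}$$

where $\mathbf K\colon\mathbb X\to\mathbb Y$ is a bounded linear operator between Hilbert spaces. For Tikhonov regularization with a squared norm penalty, the size of the reconstruction error is known precisely [1, 2]. Much less is known for regularizers defined by trained networks, as in the NETT approach of Li, Schwab, Antholzer and Haltmeier [3]. Such regularizers are usually neither convex nor differentiable, and algorithms can only be expected to find critical points.

### 1.1 Known rates for the augmented NETT

Obmann, Nguyen, Schwab and Haltmeier [4] introduced the aNETT functional

$$\mathcal A_{\alpha,y^\delta}(x)=\tfrac12\|\mathbf Kx-y^\delta\|^2+\alpha\mathcal R(x),\qquad \mathcal R(x)=\mathcal Q(\mathbf E(x))+\tfrac c2\|x-\mathbf D(\mathbf E(x))\|^2, \tag{1.2}$$

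with an encoder $\mathbf E$, a decoder $\mathbf D$, a penalty $\mathcal Q$ and $c>0$. Our factor $1/2$ in the data term only rescales $\alpha$. Their main rates result [4, Theorem 2.14] states that for $\alpha\asymp\delta$ the minimizers $x_\alpha^\delta$ satisfy

$$\Delta_{\mathcal R}(x_\alpha^\delta,x^\ddagger):=\bigl|\mathcal R(x_\alpha^\delta)-\mathcal R(x^\ddagger)-\langle\mathcal R'(x^\ddagger),x_\alpha^\delta-x^\ddagger\rangle\bigr|=\mathcal O(\delta), \tag{1.3}$$

where $x^\ddagger$ is an $\mathcal R$-minimizing solution for the exact data. It assumes that $\mathbf K$ has finite rank and that $\mathcal R$ is Lipschitz continuous, Gâteaux differentiable and totally nonlinear at $x^\ddagger$. The last condition means that $\Delta_{\mathcal R}(\cdot,x^\ddagger)$ has a positive infimum on each sphere around $x^\ddagger$. ReLU networks with an $\ell^1$-penalty violate these assumptions in general. Moreover, (1.3) implies no rate in norm (Example 3.2).

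Bregman rates for operators of infinite rank are derived in [3, 5] for differentiable regularizers, from a variational inequality or from a range condition together with a lower bound on $\mathcal R$. Convergence of critical points is studied in [6, 7]. Obmann and Haltmeier [8] prove the rate $\mathcal O(\delta)$ for critical points in a symmetric Bregman distance, under a range condition and a restriction on the non-convexity. They obtain $\mathcal O(\sqrt\delta)$ in norm under local strong convexity.

In the convex case, the norm rate $\mathcal O(\delta)$ is known for $\ell^1$-regularization [9]. Nghia, Pham and Vo [10, Corollary 3.8] prove it in finite dimensions for convex piecewise quadratic regularizers with a unique $\mathcal R$-minimizing solution.

### 1.2 Main contributions

The first two contributions concern piecewise affine networks and arbitrary bounded $\mathbf K$. They assume no convexity, differentiability, global Lipschitz continuity or total nonlinearity of $\mathcal R$, and no uniqueness of solutions.

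- **Equivalence with linear Tikhonov regularization.** The error of any critical point of (1.2) is equivalent to the error of linear Tikhonov regularization applied to a subgradient of $\mathcal R$, with the same noise and the same $\alpha$ (Theorem 2.8). If $\mathbf K$ has closed range, the norm error is $\mathcal O(\delta+\alpha)$, and (1.3) improves to $\mathcal O(\delta^2)$. For general $\mathbf K$, a source condition of order $\mu\le1$ gives $\mathcal O(\delta^{2\mu/(2\mu+1)})$ in norm (Theorem 2.9).

- **A necessary and sufficient condition.** For $0<\nu<1/2$ and $\alpha\asymp\delta^{2-2\nu}$, minimizers converge in norm at the rate $\mathcal O(\delta^\nu)$ if and only if $\mathcal R(x^\ddagger)-\mathcal R(x)\le\kappa\|\mathbf Kx-\mathbf Kx^\ddagger\|^{2\nu}$ for some $\kappa$ and all $x$. The discrepancy principle then attains this rate without knowledge of $\nu$ (Theorem 2.10). For convex regularizers, Kindermann [11] derived rates in a skewed Bregman distance from such inequalities, and Flemming [12] proved a converse. Our statement is in norm and allows non-convex regularizers.

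- **The best rate for general networks.** Under the assumptions of [4], the rate (1.3) improves to $o(\delta)$, and no better rate holds in general. For (1.3) itself, Lipschitz continuity is unnecessary and a range condition can replace finite rank (Theorem 3.1, Example 3.2).

The main idea is that coercivity forces a piecewise quadratic regularizer to be a squared Hilbert norm plus a function of finitely many variables. This lets us control the error in $\ker(\mathbf K)$ by finitely many linear functionals of the error in $\ker(\mathbf K)^\perp$, with a constant independent of $\alpha$. The finite dimensional step uses Hoffman's bound [13] in the manner of Robinson's theorem on polyhedral multifunctions [14].

### 1.3 Outline

Section 2 treats piecewise affine networks. We describe the structure of the regularizer and then prove stability, convergence and convergence rates. Section 3 treats general networks and discusses the limits of the results. Section 4 gives a summary.

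## 2 Mathematical analysis for piecewise affine networks

### 2.1 Assumptions and structure of the regularizer

The following is the setting of [4] for a linear operator. A functional is called coercive if its sublevel sets are bounded.

**Condition 2.1** (General assumptions).

- (A1) $\mathbb X,\mathbb Y$ are real Hilbert spaces and $\mathbf K\colon\mathbb X\to\mathbb Y$ is bounded and linear.
- (A2) $\Lambda$ is at most countable, and $\mathbf E\colon\mathbb X\to\ell^2(\Lambda)$ and $\mathbf D\colon\ell^2(\Lambda)\to\mathbb X$ are weakly sequentially continuous.
- (A3) $\mathcal Q\colon\ell^2(\Lambda)\to[0,\infty]$ is coercive and weakly sequentially lower semi-continuous.

Under Condition 2.1, $\mathcal R$ is weakly sequentially lower semi-continuous and coercive [4, Theorem 2.2]. All regularizers below are real valued. Hence (1.2) has minimizers, and $\mathcal R$ attains its minimum on the solution set of $\mathbf Kx=y$ for each $y\in\operatorname{ran}(\mathbf K)$.

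A *polyhedron* in a Hilbert space is an intersection of finitely many closed half-spaces. A map is *piecewise affine* if the space is a finite union of polyhedra on each of which the map agrees with a continuous affine map. *Piecewise quadratic* functionals are defined in the same way, with continuous polynomials of degree at most two. Both are Lipschitz continuous on bounded sets.

**Condition 2.2** (Piecewise affine aNETT).

- (B1) $\mathbf E$ and $\mathbf D$ are piecewise affine.
- (B2) $\mathcal Q$ is real valued, convex and piecewise quadratic.

Conditions 2.1 and 2.2 are assumed throughout Section 2. They imply that $\mathcal R$ is piecewise quadratic.

**Example 2.3** (ReLU networks). Any network built from continuous affine maps and finitely many scalar ReLU, leaky ReLU or max-pooling units is piecewise affine. Its depth, weights and skip connections are arbitrary. It also satisfies (A2), because polyhedra are weakly closed. For finite $\Lambda$, weighted $\ell^1$-norms, Huber penalties and elastic nets satisfy (A3) and (B2). This covers the discrete sparse aNETT regularizer of [4] with ReLU activations. The squared $\ell^2$-norm is admissible for any $\Lambda$.

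**Lemma 2.4** (Normal form). *There are an equivalent Hilbert norm $\|\cdot\|_*$ on $\mathbb X$, a finite dimensional subspace $V$ and a piecewise quadratic $G\colon V\to\mathbb R$ such that*

$$\mathcal R(x)=\tfrac12\|x\|_*^2+G(\mathbf P_Vx), \tag{2.1}$$

*where $\mathbf P_V$ is the orthogonal projection for the new norm. If $\Lambda$ is finite, one can take $\|\cdot\|_*=\sqrt c\,\|\cdot\|$.*

*Proof.* If $\Lambda$ is finite, (B1) provides a finite dimensional $V$ with $\mathbf E=\mathbf E\circ\mathbf P_V$ and $\operatorname{ran}(\mathbf D)\subseteq V$. Then $\mathcal R(x)=\mathcal R(\mathbf P_Vx)+\frac c2\|x-\mathbf P_Vx\|^2$, which gives (2.1).

In general, let $\mathcal R=q_i$ on non-empty polyhedra $C_i$ covering $\mathbb X$, where $q_i$ is quadratic with Hessian $\mathbf H_i$. Let $W$ be the orthogonal complement of the finitely many normals that define the $C_i$. Then $C_i+W=C_i$, so

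$$\mathcal R(x+w)+\mathcal R(x-w)-2\mathcal R(x)=\langle\mathbf H_iw,w\rangle\qquad(x\in C_i,\ w\in W).$$

For fixed $w$, the left side is continuous in $x$ and takes finitely many values. It is therefore a constant $b(w)$.

If $b(w)\le1$, then $\mathcal R(w)\le1+2\mathcal R(0)$, because $\mathcal R\ge0$. Coercivity and homogeneity thus give $b(w)\ge\gamma\|w\|^2$ for some $\gamma>0$. Hence $\|u+w\|_*^2:=\|u\|^2+b(w)$, for $u\in W^\perp$ and $w\in W$, defines an equivalent Hilbert norm.

Write $q_i(x)-\frac12\|x\|_*^2=\frac12\langle\mathbf T_ix,x\rangle_*+\langle a_i,x\rangle_*+s_i$ with self-adjoint $\mathbf T_i$. The quadratic part vanishes on $W$, so $\mathbf T_iW\perp W$ by polarization. Since $W$ has finite codimension, $\mathbf T_i$ has finite rank. Let $V$ be spanned by $W^\perp$, the $a_i$ and the ranges of the $\mathbf T_i$. Then both membership in $C_i$ and the value of $q_i-\frac12\|\cdot\|_*^2$ depend only on $\mathbf P_Vx$. This proves (2.1). ∎

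For the rest of Section 2, $\mathbb X$ carries the new norm and we drop the asterisk. Adjoints, projections and subgradients refer to this norm. We write $\mathbf P_0$ for the orthogonal projection onto $\ker(\mathbf K)$ and $\mathbf P_1=\mathrm{Id}-\mathbf P_0$. For exact data $y\in\operatorname{ran}(\mathbf K)$ we set

$$\mathcal L=\{x:\mathbf Kx=y\},\qquad m=\min_{\mathcal L}\mathcal R,\qquad\mathcal S=\{x\in\mathcal L:\mathcal R(x)=m\},$$

and denote by $z$ the element of $\mathcal L$ of minimal norm.

Recall that $\xi$ is a *regular subgradient* of $\mathcal R$ at $x$ if $\mathcal R(x+h)\ge\mathcal R(x)+\langle\xi,h\rangle-o(\|h\|)$. The *limiting subdifferential* $\partial\mathcal R(x)$ consists of the weak limits of regular subgradients at points $x_n\to x$.

**Definition 2.5** (Critical points and critical pairs). We call $x$ a *critical point* of $\mathcal A_{\alpha,y^\delta}$ if

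$$\mathbf K^*(\mathbf Kx-y^\delta)+\alpha\xi=0\quad\text{for some }\xi\in\partial\mathcal R(x). \tag{2.2}$$

We call $(x^\ddagger,\xi^\ddagger)$ a *critical pair* if $x^\ddagger\in\mathcal L$ and $\xi^\ddagger\in\partial\mathcal R(x^\ddagger)\cap\ker(\mathbf K)^\perp$. In this case $x^\ddagger$ is a *critical solution* and $\xi^\ddagger$ is a *multiplier*.

Every local minimizer of (1.2) is a critical point. Critical pairs express the first order condition for minimizing $\mathcal R$ on $\mathcal L$.

The next lemma collects the properties of $\partial\mathcal R$ that we need. Polyhedrality as in (b) is familiar from piecewise quadratic programming. Item (c) is a form of the relative subdifferentiability shown for ReLU regularizers in [6].

**Lemma 2.6** (Subgradients of the aNETT regularizer).

(a) *$\partial\mathcal R(x)=x+\partial G(\mathbf P_Vx)$, where $\partial G(\mathbf P_Vx)\subseteq V$.*

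(b) *The graph of $\partial G$ is a finite union of polyhedra $\Gamma_k\subseteq V\times V$. If $(\mathbf P_Vx,\xi-x)$ and $(\mathbf P_Vx',\xi'-x')$ lie in the same $\Gamma_k$, then*

$$\mathcal R(x)-\mathcal R(x')=\tfrac12\langle\xi+\xi',x-x'\rangle. \tag{2.3}$$

(c) *There is $\Phi\colon\mathbb X\to[0,\infty)$, bounded on bounded sets, such that $\mathcal R(x)+\langle\xi,u-x\rangle\le\Phi(u)$ for all $x,u\in\mathbb X$ and $\xi\in\partial\mathcal R(x)$.*

(d) *If $\mathcal R$ is Gâteaux differentiable at $x$, then $\partial\mathcal R(x)\subseteq\{\mathcal R'(x)\}$.*

*Proof.* (a): The first term in (2.1) is smooth and the second is constant along $V^\perp$. This gives the formula for regular subgradients, and it passes to limits.

(b): Let $G=g_i$ on polyhedra $C_i$ covering $V$, with quadratic $g_i$. Partition $V$ into the finitely many sets $F$ on which each affine function defining the $C_i$ has a fixed sign in $\{-,0,+\}$. Each $F$ is either contained in $C_i$ or disjoint from it. In the first case, the normal cone of $C_i$ is the same polyhedral cone $N_{i,F}$ at all points of $F$. It is generated by the active normals, so it is orthogonal to $F-F$.

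An element $p$ is a regular subgradient of $G$ at $v\in F$ if and only if

$$p-\nabla g_i(v)\in N_{i,F}\quad\text{for all } i \text{ with } F\subseteq C_i.$$

The set of these pairs $(v,p)$ is described by finitely many weak or strict affine inequalities, so its closure is a polyhedron. These closures are the $\Gamma_k$, and their union is the graph of $\partial G$. For two pairs in the closure belonging to $F\subseteq C_i$ we have

$$G(v)-G(v')=\tfrac12\langle\nabla g_i(v)+\nabla g_i(v'),v-v'\rangle=\tfrac12\langle p+p',v-v'\rangle.$$

Adding the same identity for $\frac12\|\cdot\|^2$ gives (2.3).

(c): Cover $\mathbb X$ by finitely many polyhedra on which $\mathbf E$ and $\mathbf D\circ\mathbf E$ are affine. Inserting these affine maps into the definition of $\mathcal R$ gives convex functionals $\phi_i\ge0$ on $\mathbb X$. They are bounded on bounded sets, and $\mathcal R=\phi_i$ on the $i$-th polyhedron.

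Given $x$ and $u$, one of the polyhedra contains $x+t(u-x)$ for all small $t\ge0$. For a regular subgradient $\xi$ at $x$, convexity of the corresponding $\phi_i$ gives

$$\langle\xi,u-x\rangle\le\lim_{t\downarrow0}\frac{\phi_i(x+t(u-x))-\phi_i(x)}t\le\phi_i(u)-\mathcal R(x).$$

Take $\Phi=\max_i\phi_i$ and pass to limits.

(d): Let $v=\mathbf P_Vx$. The pieces $C_i$ of $G$ with non-empty interior already cover $V$, and those containing $v$ satisfy $\nabla g_i(v)=G'(v)$. At a point $v'$ close to $v$, every direction $u$ points into one of the latter pieces. A regular subgradient $p$ at $v'$ therefore satisfies

$$\langle p-G'(v),u\rangle\le C\|v'-v\|\,\|u\|\quad\text{for all }u\in V.$$

Letting $v'\to v$ proves the claim. ∎

### 2.2 Stability

Every critical point has a subgradient in $\ker(\mathbf K)^\perp$. We now prove a conditional stability estimate for points with this property. It involves neither $\alpha$ nor the noisy data.

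We use two tools. The first is Hoffman's bound [13]: for a polyhedron $\Gamma$ in a finite dimensional space and a linear map $\mathbf T$, there is $L$ such that

$$\operatorname{dist}\bigl(g,\Gamma\cap\mathbf T^{-1}(b)\bigr)\le L\|\mathbf Tg-b\|\quad\text{for all }g\in\Gamma,\ b\in\mathbf T(\Gamma).$$

The second is that for every $\theta>0$ there is $C_\theta$ with

$$\|\mathbf P_V\mathbf P_1u\|\le\theta\|u\|+C_\theta\|\mathbf Ku\|\qquad(u\in\mathbb X). \tag{2.4}$$

To see this, take an orthonormal basis $(v_j)$ of $V$ and approximate each $\mathbf P_1v_j\in\overline{\operatorname{ran}(\mathbf K^*)}$ by some $\mathbf K^*w_j$. Then use $\langle\mathbf P_1u,v_j\rangle=\langle u,\mathbf P_1v_j-\mathbf K^*w_j\rangle+\langle\mathbf Ku,w_j\rangle$.

**Proposition 2.7** (Conditional stability). *There are constants $L\ge1$ and $C_0$, independent of $y$, with the following property. For all $y\in\operatorname{ran}(\mathbf K)$ and $\rho>0$ there is $\varepsilon>0$ such that, whenever*

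$$\xi\in\partial\mathcal R(x)\cap\ker(\mathbf K)^\perp,\qquad\mathcal R(x)\le\rho,\qquad\|\mathbf Kx-y\|\le\varepsilon,$$

*there is a critical pair $(x^\ddagger,\xi^\ddagger)$ for which $h:=x-x^\ddagger$ and $d:=\xi-\xi^\ddagger-h$ satisfy the following.*

(a) *$d\in V$ and $\|d\|\le L\|\mathbf P_V\mathbf P_1h\|$.*

(b) *$\|h\|\le(1+L)\operatorname{dist}(x,\mathcal L)$.*

(c) *The numbers $\mathcal R(x)-\mathcal R(x^\ddagger)-\langle\xi^\ddagger,h\rangle$ and $\mathcal R(x^\ddagger)-\mathcal R(x)+\langle\xi,h\rangle$ have a common value $\beta$, and*

$$|\beta|\le L\|h\|^2,\qquad\|h\|^2\le4\beta+C_0\|\mathbf Kh\|^2.$$

(d) *If $\mathcal R(x)\le m+\varepsilon$, then $x^\ddagger\in\mathcal S$.*

*Proof.* (a): Define $\mathbf T\colon V\times V\to V$ by $\mathbf T(v,p)=v+\mathbf P_V\mathbf P_0p$. Let $L\ge1$ be a common Hoffman constant for $\mathbf T$ and the $\Gamma_k$.

Put $v=\mathbf P_Vx$ and $p=\xi-x$, and choose $k$ with $(v,p)\in\Gamma_k$. From $\mathbf P_0\xi=0$ we get $\mathbf P_0p=-\mathbf P_0x$. Hence $\mathbf T(v,p)=\mathbf P_V\mathbf P_1x$, that is,

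$$\mathbf T(v,p)-\mathbf P_Vz=\mathbf P_V\mathbf P_1(x-z).$$

By coercivity and (2.4), the right side tends to zero as $\varepsilon\to0$, uniformly in the admissible $x$. The finitely many sets $\mathbf T(\Gamma_j)$ are polyhedra and hence closed. Those not containing $\mathbf P_Vz$ therefore have positive distance from it. For small $\varepsilon$ it follows that $\mathbf P_Vz\in\mathbf T(\Gamma_k)$.

Hoffman's bound now gives $(v',p')\in\Gamma_k$ with

$$\mathbf T(v',p')=\mathbf P_Vz,\qquad\|p-p'\|\le L\|\mathbf P_V\mathbf P_1(x-z)\|.$$

Set $x^\ddagger=z-\mathbf P_0p'$ and $\xi^\ddagger=x^\ddagger+p'=z+\mathbf P_1p'$. Then $x^\ddagger\in\mathcal L$, $\mathbf P_Vx^\ddagger=v'$ and $\xi^\ddagger\in\ker(\mathbf K)^\perp$. By Lemma 2.6(a) this is a critical pair. Since $d=p-p'$ and $\mathbf P_1h=\mathbf P_1(x-z)$, item (a) follows.

(b): We have $\mathbf P_0(h+d)=\mathbf P_0(\xi-\xi^\ddagger)=0$. Hence $\|\mathbf P_0h\|\le\|d\|\le L\|\mathbf P_1h\|$, and $\|\mathbf P_1h\|=\operatorname{dist}(x,\mathcal L)$.

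(c): Both pairs belong to $\Gamma_k$. By (2.3), both numbers equal

$$\beta=\tfrac12\langle\xi-\xi^\ddagger,h\rangle=\tfrac12\|h\|^2+\tfrac12\langle d,h\rangle.$$

The first estimate follows from (a). For the second, (a) and (2.4) with $\theta=1/(4L)$ give

$$|\langle d,h\rangle|\le\tfrac14\|h\|^2+LC_\theta\|\mathbf Kh\|\,\|h\|\le\tfrac12\|h\|^2+L^2C_\theta^2\|\mathbf Kh\|^2.$$

So we can take $C_0=2L^2C_\theta^2$.

(d): For two critical pairs belonging to the same $\Gamma_k$, the right side of (2.3) vanishes. Thus $\mathcal R$ takes only finitely many values on critical solutions (compare [15] for results of this type). In particular, there is $\gamma>0$ such that $\mathcal R\ge m+\gamma$ at all critical solutions outside $\mathcal S$.

Suppose that (d) fails for arbitrarily small $\varepsilon$. Then there are $x_n$ with $\mathbf Kx_n\to y$ and $\limsup_n\mathcal R(x_n)\le m$ for which the points constructed above satisfy $\mathcal R(x_n^\ddagger)\ge m+\gamma$. By coercivity and (b), the $x_n^\ddagger$ are bounded. They lie in the finite dimensional affine space $z+\mathbf P_0V$, so we may assume $x_n^\ddagger\to x_\star$ in norm.

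The sequence $\mathbf P_1h_n$ is bounded in $\ker(\mathbf K)^\perp$ and $\mathbf Kh_n\to0$, so $\mathbf P_1h_n\rightharpoonup0$. By (a), $\|\mathbf P_0h_n\|\le\|d_n\|\to0$. Hence $x_n\rightharpoonup x_\star$. Continuity and weak lower semi-continuity of $\mathcal R$ give the contradiction

$$m+\gamma\le\mathcal R(x_\star)\le\liminf_n\mathcal R(x_n)\le m.\qquad∎$$

### 2.3 Convergence

Write $\eta=y^\delta-y$ and $\mathbf M_\alpha=\alpha(\mathbf K^*\mathbf K+\alpha)^{-1}$. If linear Tikhonov regularization is used to recover $\xi\in\ker(\mathbf K)^\perp$ from $\mathbf K\xi+\eta$, its error is

$$e_\alpha(\xi,\eta)=(\mathbf K^*\mathbf K+\alpha)^{-1}\mathbf K^*\eta-\mathbf M_\alpha\xi\ \in\ker(\mathbf K)^\perp.$$

Our central result says that this vector determines the aNETT error up to constants.

**Theorem 2.8** (Equivalence with linear Tikhonov regularization). *For every $y\in\operatorname{ran}(\mathbf K)$ there is $\varepsilon_0>0$ such that the following holds whenever $0<\alpha\le\varepsilon_0$, $\delta^2\le\varepsilon_0\alpha$ and $\|\eta\|\le\delta$. For every critical point $x$ of $\mathcal A_{\alpha,y^\delta}$ there is a critical pair $(x^\ddagger,\xi^\ddagger)$ as in Proposition 2.7 such that $e=e_\alpha(\xi^\ddagger,\eta)$ satisfies*

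$$\|x-x^\ddagger-e\|\le2L\|\mathbf P_Ve\|, \tag{2.5}$$

$$\tfrac12\|e\|\le\operatorname{dist}(x,\mathcal L)\le\|x-x^\ddagger\|\le(1+2L)\|e\|. \tag{2.6}$$

*If $x$ minimizes $\mathcal A_{\alpha,y^\delta}$, then $x^\ddagger\in\mathcal S$.*

*Proof.* Let $\xi$ be as in (2.2) and put $t=\|\mathbf Kx-y\|$. For all $u\in\mathcal L$,

$$\alpha\langle\xi,x-u\rangle=-\langle\mathbf Kx-y^\delta,\mathbf Kx-y\rangle\le\delta t-t^2\le\tfrac12(\delta^2-t^2). \tag{2.7}$$

Together with Lemma 2.6(c) this gives $\alpha\mathcal R(x)+t^2/2\le\alpha\Phi(z)+\delta^2/2$. For $\varepsilon_0\le1$ we obtain $\mathcal R(x)\le\rho:=\Phi(z)+1$ and $t^2\le2\alpha\rho$. If $x$ is a minimizer, comparison with an element of $\mathcal S$ also gives $\mathcal R(x)\le m+\delta^2/(2\alpha)$. For small $\varepsilon_0$, Proposition 2.7 therefore applies, and it yields $x^\ddagger\in\mathcal S$ for minimizers.

Inserting $\xi=\xi^\ddagger+h+d$ and $\mathbf Kx-y^\delta=\mathbf Kh-\eta$ into (2.2) gives

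$$h=e-\mathbf M_\alpha d,\qquad\mathbf P_1h=e-\mathbf M_\alpha\mathbf P_1d.$$

As $\alpha\to0$, $\mathbf M_\alpha$ tends to zero pointwise on $\ker(\mathbf K)^\perp$. Since $V$ is finite dimensional, we can decrease $\varepsilon_0$ so that $\|\mathbf M_\alpha\mathbf P_1\mathbf P_V\|\le1/(4L)$. Proposition 2.7(a) then gives $\|d\|\le L\|\mathbf P_Ve\|+\|d\|/4$, and so $\|d\|\le2L\|\mathbf P_Ve\|$.

Because $\|\mathbf M_\alpha\|\le1$, this proves (2.5) and the upper bound in (2.6). The lower bound follows from $\|\mathbf P_1h\|\ge\|e\|-\|d\|/(4L)\ge\|e\|/2$. ∎

By Lemma 2.6(c), all critical solutions satisfy $\mathcal R(x^\ddagger)\le\Phi(z)$. Since $\mathcal R$ is coercive and Lipschitz continuous on bounded sets, the multipliers form a bounded subset of the finite dimensional affine space $z+\mathbf P_1V$. In the standard estimate

$$\|e_\alpha(\xi^\ddagger,\eta)\|\le\frac{\delta}{2\sqrt\alpha}+\|\mathbf M_\alpha\xi^\ddagger\|, \tag{2.8}$$

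the last term therefore tends to zero uniformly in $\xi^\ddagger$. Consequently, if $\alpha\to0$ and $\delta^2/\alpha\to0$, all critical points approach the set of critical solutions in norm, and all minimizers approach $\mathcal S$ in norm.

### 2.4 Convergence rates

In this subsection $y\in\operatorname{ran}(\mathbf K)$ is fixed. All estimates are uniform over the data with $\|y^\delta-y\|\le\delta$ and over the choice of the critical point or minimizer.

**Theorem 2.9** (Convergence rates for bounded operators). *Let $x_\alpha^\delta$ be critical points of $\mathcal A_{\alpha,y^\delta}$. In each of the following cases there are critical solutions $x^\ddagger$, depending on $x_\alpha^\delta$, with the stated rate.*

(a) *If $\mathbf K$ has closed range, then $\|x_\alpha^\delta-x^\ddagger\|=\mathcal O(\delta+\alpha)$ as $\delta+\alpha\to0$.*

(b) *If $0<\mu\le1$, all multipliers lie in $\operatorname{ran}((\mathbf K^*\mathbf K)^\mu)$ and $\alpha\asymp\delta^{2/(2\mu+1)}$, then $\|x_\alpha^\delta-x^\ddagger\|=\mathcal O(\delta^{2\mu/(2\mu+1)})$ as $\delta\to0$.*

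*If the $x_\alpha^\delta$ are minimizers, then $x^\ddagger\in\mathcal S$, and the assumption in (b) is only needed for multipliers at points of $\mathcal S$. Whenever $\mathcal R$ is Gâteaux differentiable at $x^\ddagger$, we also have $\Delta_{\mathcal R}(x_\alpha^\delta,x^\ddagger)\le L\|x_\alpha^\delta-x^\ddagger\|^2$.*

*Proof.* Write $x=x_\alpha^\delta$.

(a): The pseudoinverse $\mathbf K^+$ is bounded. Fix $x_\star\in\mathcal S$ and put $u=x_\star+\mathbf K^+\eta$. Then $\mathbf K^*(\mathbf Ku-y^\delta)=0$, so (2.2) reads

$$\mathbf K^*\mathbf K(x-u)=-\alpha\xi.$$

In particular $\langle\xi,u-x\rangle\ge0$, and Lemma 2.6(c) gives $\mathcal R(x)\le\Phi(u)$. Thus $\mathcal R(x)$, $x$ and $\xi$ are bounded for $\delta\le1$, and

$$\operatorname{dist}(x,\mathcal L)\le\|\mathbf P_1(x-u)\|+\|\mathbf K^+\eta\|\le\alpha\|\mathbf K^+\|^2\|\xi\|+\|\mathbf K^+\|\delta=\mathcal O(\delta+\alpha).$$

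So Proposition 2.7 applies for small $\delta+\alpha$, and its item (b) gives the rate. Since $u$ minimizes the data term, a minimizer $x$ satisfies $\mathcal R(x)\le\mathcal R(u)=m+\mathcal O(\delta)$. Item (d) then gives $x^\ddagger\in\mathcal S$.

(b): The multipliers in question are bounded and span a finite dimensional subspace of $\operatorname{ran}((\mathbf K^*\mathbf K)^\mu)$. Hence $\xi^\ddagger=(\mathbf K^*\mathbf K)^\mu w$ with uniformly bounded $w$, and $\|\mathbf M_\alpha\xi^\ddagger\|\le\alpha^\mu\|w\|$. Theorem 2.8 and (2.8) give the rate and the statement on minimizers.

The Bregman estimate follows from Proposition 2.7(c) and Lemma 2.6(d). ∎

For finite rank operators and $\alpha\asymp\delta$, item (a) improves (1.3) to $\mathcal O(\delta^2)$. We add three remarks on the general case.

- The assumption in (b) holds if $z$ and $\mathbf P_1V$ lie in $\operatorname{ran}((\mathbf K^*\mathbf K)^\mu)$. For networks of finite width, $V$ can be taken as the span of the input weights of the encoder and the output weights and bias of the decoder. No condition on the hidden layers is needed.

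- For $\mu<1$, the constant $L$ only affects a remainder of lower order. Indeed, in case (b) the spectral theorem gives $\|\mathbf Ke\|=\mathcal O(\delta+\alpha^{\min\{1,\mu+1/2\}})=o(\alpha^\mu)$. By (2.4) and (2.5), $\|x_\alpha^\delta-x^\ddagger-e\|=o(\delta^{2\mu/(2\mu+1)})$.

- The exponents cannot be improved, since $\mathbf E=0$ and $\mathbf D=0$ give linear Tikhonov regularization [1, 2]. More generally, let $\mathcal S=\{x^\ddagger\}$ and let $\mathcal R$ be Gâteaux differentiable at $x^\ddagger$. For exact data, (2.6) shows that minimizers satisfy $\|x_\alpha^0-x^\ddagger\|\asymp\|\mathbf M_\alpha\mathcal R'(x^\ddagger)\|$. By the spectral theorem, this is $\mathcal O(\alpha)$ exactly if $\mathcal R'(x^\ddagger)\in\operatorname{ran}(\mathbf K^*\mathbf K)$, and $o(\alpha)$ exactly if $\mathcal R'(x^\ddagger)=0$.

The next result characterizes rates without reference to multipliers. In [4], the case $\nu=1/2$ of condition (i) below is derived from finite rank and Lipschitz continuity.

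We also consider the *sequential discrepancy principle*. Fix $\tau>1$, choose any minimizers for $\alpha=1,\frac12,\frac14,\dots$, and stop at the first one with $\|\mathbf Kx_\alpha^\delta-y^\delta\|\le\tau\delta$. For $\delta>0$ this terminates, because $\|\mathbf Kx_\alpha^\delta-y^\delta\|^2\le\delta^2+2\alpha m$. Our lower bound for the resulting $\alpha$ follows Hofmann and Mathé [16].

**Theorem 2.10** (Characterization of convergence rates). *For $0<\nu<1/2$ the following are equivalent.*

(i) *There is $\kappa>0$ such that $m-\mathcal R(x)\le\kappa\|\mathbf Kx-y\|^{2\nu}$ for all $x\in\mathbb X$.*

(ii) *For $\alpha\asymp\delta^{2-2\nu}$, all minimizers satisfy $\operatorname{dist}(x_\alpha^\delta,\mathcal S)=\mathcal O(\delta^\nu)$ as $\delta\to0$.*

(iii) *Some family of minimizers $x_\alpha$ of $\mathcal A_{\alpha,y}$ satisfies $\operatorname{dist}(x_\alpha,\mathcal L)=\mathcal O(\alpha^{\nu/(2-2\nu)})$ as $\alpha\to0$.*

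*Moreover, for $0<\nu\le1/2$, condition (i) implies the rate in (ii) both for $\alpha\asymp\delta^{2-2\nu}$ and for the sequential discrepancy principle.*

*Proof.* Assume (i) with $0<\nu\le1/2$. For a minimizer $x$ put $r=\|\mathbf Kx-y^\delta\|$. Comparison with an element of $\mathcal S$ gives $r^2\le\delta^2+2\alpha\kappa(r+\delta)^{2\nu}$. Therefore

$$r>\tau\delta\quad\Longrightarrow\quad(1-\tau^{-2})\,r^{2-2\nu}\le4\kappa\alpha. \tag{2.9}$$

We claim that both parameter choices satisfy

$$\|\mathbf Kx-y\|=\mathcal O(\delta),\qquad\delta^2/\alpha=\mathcal O(\delta^{2\nu}). \tag{2.10}$$

For $\alpha\asymp\delta^{2-2\nu}$, the second estimate is immediate and the first follows from (2.9). For the discrepancy principle, the first is immediate. The second is clear if $\alpha=1$, and otherwise follows from (2.9) applied to the rejected minimizer for $2\alpha$.

Since $\mathcal R(x)\le m+\delta^2/(2\alpha)$, Proposition 2.7 applies for small $\delta$ and gives $x^\ddagger\in\mathcal S$. Its item (c), condition (i), (2.7) and (2.10) yield

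$$\|h\|^2\le4\bigl(m-\mathcal R(x)+\langle\xi,h\rangle\bigr)+C_0\|\mathbf Kh\|^2\le4\kappa\|\mathbf Kh\|^{2\nu}+\frac{2\delta^2}\alpha+C_0\|\mathbf Kh\|^2=\mathcal O(\delta^{2\nu}).$$

This proves the last assertion and (i)$\Rightarrow$(ii).

(ii)$\Rightarrow$(iii): Take $y^\delta=y$ and $\alpha=\delta^{2-2\nu}$.

(iii)$\Rightarrow$(i): Put $\sigma=\nu/(1-\nu)<1$. By Theorem 2.8 with $\delta=0$ and Proposition 2.7(b), (c), there is $\alpha_0>0$ such that for $\alpha\le\alpha_0$

$$\beta(\alpha):=m-\mathcal R(x_\alpha)-\frac{\|\mathbf Kx_\alpha-y\|^2}\alpha\le L(1+L)^2\operatorname{dist}(x_\alpha,\mathcal L)^2\le C\alpha^\sigma.$$

The function $f(\alpha)=\min\mathcal A_{\alpha,y}$ is concave on $(0,\infty)$ and hence locally Lipschitz. The affine function $s\mapsto\mathcal A_{s,y}(x_\alpha)$ touches it from above at $s=\alpha$. Thus $f'(\alpha)=\mathcal R(x_\alpha)$ wherever $f$ is differentiable. For $g(\alpha)=m/\alpha-f(\alpha)/\alpha^2$ we obtain, almost everywhere,

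$$g'(\alpha)=-\frac{m+\mathcal R(x_\alpha)}{\alpha^2}+\frac{2f(\alpha)}{\alpha^3}=-\frac{\beta(\alpha)}{\alpha^2}\ge-C\alpha^{\sigma-2}.$$

Integration over $[\alpha,\alpha_0]$ gives $g(\alpha)\le C'\alpha^{\sigma-1}$. By the definition of $f$, this means

$$m-\mathcal R(x)\le\frac{\|\mathbf Kx-y\|^2}{2\alpha}+C'\alpha^\sigma\qquad(x\in\mathbb X,\ 0<\alpha\le\alpha_0).$$

Let $t=\|\mathbf Kx-y\|$. If $0<t^{2-2\nu}\le\alpha_0$, the choice $\alpha=t^{2-2\nu}$ gives (i). For larger $t$, use $m-\mathcal R(x)\le m$ and enlarge $\kappa$. For $t=0$, (i) holds by the definition of $m$. ∎

## 3 Mathematical analysis for general networks

We now drop Condition 2.2 and return to the original norm of $\mathbb X$.

### 3.1 Convergence rates

The key observation is that total nonlinearity and coercivity force $\mathcal R$ to lie above its tangent at $x^\ddagger$. The absolute value in (1.3) is then redundant, and one can complete the square as in the convex theory [17, 18].

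**Theorem 3.1** (Convergence rates under total nonlinearity). *Let Condition 2.1 hold and $\dim\mathbb X\ge2$. Let $\mathcal R$ be real valued, Gâteaux differentiable, and totally nonlinear at an $\mathcal R$-minimizing solution $x^\ddagger$ of $\mathbf Kx=y$. Let $\|y^\delta-y\|\le\delta$ and let $x_\alpha^\delta$ minimize $\mathcal A_{\alpha,y^\delta}$.*

(a) *Suppose $\mathcal R'(x^\ddagger)\in\operatorname{ran}(\mathbf K^*)$, which is automatic if $\mathbf K$ has closed range. Then there is a function $\omega$ with $\omega(\alpha)\to0$ as $\alpha\to0$ such that*

$$\Delta_{\mathcal R}(x_\alpha^\delta,x^\ddagger)\le\delta^2/\alpha+\alpha\,\omega(\alpha).$$

*This is $\mathcal O(\delta)$ for $\alpha\asymp\delta$, and $o(\delta)$ for a suitable choice $\alpha(\delta)$.*

(b) *If $\mathbf K$ has finite rank and $\mathcal R$ is Lipschitz continuous near $x^\ddagger$, then $\Delta_{\mathcal R}(x_\alpha^\delta,x^\ddagger)=o(\delta+\alpha)$ as $\delta+\alpha\to0$.*

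*Proof.* Put $B(h)=\mathcal R(x^\ddagger+h)-\mathcal R(x^\ddagger)-\langle\mathcal R'(x^\ddagger),h\rangle$. This function is continuous along lines and has no zero in $\mathbb X\setminus\{0\}$. Any two points of that set are joined by a polygonal path within it, so $B$ has constant sign there. For $0\ne h\perp\mathcal R'(x^\ddagger)$, coercivity gives $B(th)\to\infty$ as $t\to\infty$. Hence $B(h)=\Delta_{\mathcal R}(x^\ddagger+h,x^\ddagger)$ for all $h$.

Since $x^\ddagger$ is $\mathcal R$-minimizing, $\mathcal R'(x^\ddagger)\in\ker(\mathbf K)^\perp$. This space equals $\operatorname{ran}(\mathbf K^*)$ if $\mathbf K$ has closed range. In both (a) and (b) we can thus write $\mathcal R'(x^\ddagger)=\mathbf K^*w$ with $w\in\overline{\operatorname{ran}(\mathbf K)}$.

Let $\bar\eta$ be the projection of $y^\delta-y$ onto $\overline{\operatorname{ran}(\mathbf K)}$. Up to a term independent of $h$, the value $\mathcal A_{\alpha,y^\delta}(x^\ddagger+h)$ equals $\frac12\|\mathbf Kh-\bar\eta+\alpha w\|^2+\alpha B(h)$. Minimality therefore gives

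$$\Delta_{\mathcal R}(x_\alpha^\delta,x^\ddagger)\le B(h)+\frac{\|\mathbf Kh-\bar\eta+\alpha w\|^2}{2\alpha}\quad\text{for all }h\in\mathbb X. \tag{3.1}$$

(a): Taking $h=-\alpha u$ in (3.1) proves the estimate with

$$\omega(\alpha)=\inf_{u\in\mathbb X}\bigl\{\|\mathbf Ku-w\|^2+B(-\alpha u)/\alpha\bigr\}.$$

For fixed $u$ the second term tends to zero with $\alpha$, and the first can be made arbitrarily small. Hence $\omega(\alpha)\to0$. For $\alpha=N\delta$ the bound equals $\delta(1/N+N\omega(N\delta))$. This is $o(\delta)$ if $N\to\infty$ slowly enough.

(b): Take $h=\mathbf K^+(\bar\eta-\alpha w)$. Then the last term in (3.1) vanishes, $\|h\|=\mathcal O(\delta+\alpha)$, and $h$ lies in the finite dimensional space $\ker(\mathbf K)^\perp$. On this space, Gâteaux differentiability and local Lipschitz continuity imply Fréchet differentiability. Thus $B(h)=o(\|h\|)$. ∎

Item (b) also holds if $\dim\mathbb X=1$ and $\mathcal R$ is Lipschitz continuous. For $\mathbf K\ne0$, minimality gives $|x_\alpha^\delta-x^\ddagger|=\mathcal O(\delta+\alpha)$, and differentiability gives the claim. For $\mathbf K=0$, both points minimize $\mathcal R$ and the Bregman distance vanishes. So $o(\delta)$ holds in every case covered by [4, Theorem 2.14].

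**Example 3.2** (Sharpness and absence of norm rates). Let $\gamma$ be any increasing homeomorphism of $[0,\infty)$. Define an even function $\psi$ and an odd function $\varphi$, both vanishing at $0$, by

$$\psi'(t)=\min\{1,\gamma(t)\},\qquad\varphi'(t)=\min\{1,\gamma^{-1}(t)\}\qquad(t\ge0).$$

On $\mathbb X=\mathbb R^2$ take $\mathbf Kx=x_1$ and $y=0$. Let $\mathbf E(x)=(x_1,x_1-\varphi(x_2))$, $\mathbf D=\mathbf E^{-1}$ and $\mathcal Q(\zeta)=\psi(\zeta_1)+\psi(\zeta_2)$. Then

$$\mathcal R(x)=\psi(x_1)+\psi(x_1-\varphi(x_2))$$

is Lipschitz continuous, continuously differentiable and positive except at $x^\ddagger=0$. All assumptions of [4, Theorem 2.14] hold.

For $y^\delta=\delta$, the minimizer is given by $x_1+\alpha\psi'(x_1)=\delta$ and $\varphi(x_2)=x_1$. If $\alpha\asymp\delta$ and $\delta$ is small, then $\delta/2\le x_1\le\delta$ and $x_1=\varphi(x_2)\le\gamma^{-1}(x_2)$. Therefore

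$$\Delta_{\mathcal R}(x_\alpha^\delta,x^\ddagger)\ge\tfrac\delta4\,\gamma(\delta/4),\qquad\|x_\alpha^\delta-x^\ddagger\|\ge\gamma(\delta/2).$$

Since $\gamma$ may tend to zero arbitrarily slowly, the rate $o(\delta)$ cannot be improved, and the assumptions of [4] imply no rate in norm. The second inequality remains true if $\psi$ is replaced by the Huber function, in which case (B2) holds. Hence (B1) cannot be omitted from Theorem 2.9.

### 3.2 Discussion

The results are asymptotic. The constant $L$ is independent of the data but may be large, and the thresholds $\varepsilon$ and $\varepsilon_0$ depend on $y$. Errors are measured against $\mathcal R$-minimizing or critical solutions. Whether these agree with the true signal in $\ker(\mathbf K)$ depends on the training.

Condition 2.2 excludes smooth nonlinear activations, $\ell^q$-penalties with $1<q<2$, and the $\ell^1$-norm for infinite $\Lambda$. For these we only obtain Theorem 3.1, when its assumptions hold. Convexity of $\mathcal Q$, on the other hand, enters only through the a priori bound in Lemma 2.6(c). Proposition 2.7 does not use that bound or the form of the data term, so it also applies to other differentiable similarity measures.

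## 4 Conclusion

For piecewise affine networks, the norm error of every critical point of the aNETT functional is equivalent to an error of linear Tikhonov regularization, for any bounded forward operator. This gives linear convergence for operators with closed range and the classical Hölder rates under source conditions. For minimizers, the Hölder rates with exponent below $1/2$ are characterized by a single inequality for the regularizer. For general networks, the assumptions of the finite rank theorem in [4] yield the Bregman rate $o(\delta)$ and no better one.
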